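# On hyperbolicity and the central limit theorem for geometrically ergodic chains on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov chain on an infinite connected graph of bounded degree, and call it local if it has bounded range and is uniformly irreducible. Examples of Bradley and Häggström show that geometric ergodicity and \(\pi(h^2)<\infty\) do not in general imply a central limit theorem for \(h\). We show that a graph carries a local counterexample if and only if it is not Gromov hyperbolic. Thus there is a uniformly elliptic nearest-neighbour counterexample on \(\mathbb Z^2\), whereas on a hyperbolic graph every geometrically ergodic local chain, reversible or not, turns out to have an \(L^2\) spectral gap. More generally, for a nondecreasing doubling function \(w\ge1\), the condition \(\pi(h^2w(\log^+|h|))<\infty\) guarantees the central limit theorem for all geometrically ergodic local chains if and only if the hyperbolicity constant of the ball of radius \(r\) about a fixed vertex is \(O(w(r))\).

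## 1 Introduction

Suppose that \(X_0,X_1,\ldots\) is an irreducible Markov chain on a countable set \(\mathcal X\), with transition matrix \(P\) and stationary distribution \(\pi\). It is *geometrically ergodic* if, for some \(\rho<1\) and finite constants \(C(x)\),
\[
d_{TV}(P^n(x,\cdot),\pi)\le C(x)\rho^n\qquad\text{for all }x\text{ and }n.
\]
For \(h:\mathcal X\to\mathbb R\), put \(S_n=\sum_{i=1}^nh(X_i)\). We say that \(h\) *satisfies the CLT* if, for the stationary chain, \((S_n-n\pi(h))/\sqrt n\) converges in distribution to \(N(0,\sigma^2)\) for some \(\sigma^2\ge0\). The norm and inner product of \(L^2(\pi)\) are written \(\|\cdot\|\) and \(\langle\cdot,\cdot\rangle\). The chain has an *\(L^2\) spectral gap* if there are \(C<\infty\) and \(\rho<1\) such that \(\|P^ng-\pi(g)\|\le C\rho^n\|g\|\) for all \(g\) and \(n\).

Part (a) of the following theorem is due to Doukhan, Massart and Rio [9]; see also [13]. Part (b) comes from Roberts and Rosenthal [17] and Roberts and Tweedie [18].

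**Theorem 1.1** *Let the chain be geometrically ergodic.*

*(a) Every \(h\) with \(\pi(h^2\log^+|h|)<\infty\) satisfies the CLT.*

*(b) If the chain is reversible, then it has an \(L^2\) spectral gap, and every \(h\) with \(\pi(h^2)<\infty\) satisfies the CLT.*

Häggström [12] showed that the CLT in (b) can fail without reversibility. An earlier example is due to Bradley [4], and the history is described in [5]. Kontoyiannis and Meyn [14] deduced that the spectral gap can fail too.

Häggström's chain leaves a central state along one of infinitely many one-way loops, of unbounded lengths, and runs around it deterministically. On a tree, by contrast, every positive recurrent nearest-neighbour chain is reversible, so no such example can be built. This raises a question about the state space. Which graphs have room for a counterexample, if the chain is required to respect their geometry?

Throughout, \(\Gamma\) is an infinite connected graph with vertex set \(\mathcal X\), graph distance \(d\), and degrees at most \(\Delta<\infty\). We impose the two usual conditions of bounded range and uniform irreducibility.

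**Definition 1.2** *A Markov chain on \(\mathcal X\) is **local** if there are an integer \(R\ge1\) and an \(\varepsilon>0\) such that*

*(L1) \(P(x,y)=0\) whenever \(d(x,y)>R\);*

*(L2) for every ordered pair of neighbours \(x,y\), we have \(P^k(x,y)\ge\varepsilon\) for some \(k\le R\).*

The case \(R=1\) is that of uniformly elliptic nearest-neighbour chains.

Fix a root \(o\). Write \(|x|=d(o,x)\), let \(B(x,r)\) be the closed ball of radius \(r\) about \(x\), and put \(B_r=B(o,r)\). The Gromov product is
\[
(x|y)=\tfrac12\big(|x|+|y|-d(x,y)\big).
\]
Let \(\delta(r)\) be the least nonnegative number such that
\[
(x|y)\ge\min\{(x|z),(z|y)\}-\delta(r)\qquad\text{for all }x,y,z\in B_r. \tag{1}
\]
Always \(\delta(r)\le r\). The graph is *hyperbolic* if \(\delta\) is bounded, a property which does not depend on the root [11]. Trees, strips and regular tilings of the hyperbolic plane are examples. Our answer to the question is as follows.

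**Theorem 1.3** *For an infinite connected graph \(\Gamma\) of bounded degree, the following are equivalent.*

*(a) \(\Gamma\) is hyperbolic.*

*(b) For every geometrically ergodic local chain on \(\Gamma\), every \(h\) with \(\pi(h^2)<\infty\) satisfies the CLT.*

*(c) Every geometrically ergodic local chain on \(\Gamma\) has an \(L^2\) spectral gap.*

*(d) If two aperiodic local chains on \(\Gamma\) have the same stationary distribution, then either both or neither of them are geometrically ergodic.*

Statement (d) has a bearing on Markov chain Monte Carlo. On a hyperbolic graph, replacing an aperiodic reversible local sampler by a non-reversible local one can never create geometric ergodicity. On every other graph we shall find a target distribution for which it does.

There is also a quantitative version, in which the geometry determines the required moment.

**Theorem 1.4** *Let \(\Gamma\) be as above, and let \(w:[0,\infty)\to[1,\infty)\) be nondecreasing with \(\sup_t w(2t)/w(t)<\infty\). Consider the condition*
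\[
\pi\big(h^2\,w(\log^+|h|)\big)<\infty. \tag{2}
\]

*(i) If \(\sup_r\delta(r)/w(r)<\infty\), then for every geometrically ergodic local chain on \(\Gamma\), every \(h\) obeying (2) satisfies the CLT.*

*(ii) If \(\sup_r\delta(r)/w(r)=\infty\), then there are a geometrically ergodic local chain on \(\Gamma\) with \(R=1\), and an \(h\) obeying (2), with the following properties in stationarity. The sequence \((S_n-n\pi(h))/\sqrt n\) is not tight, and there are no constants \(a_n\) and \(b_n>0\) for which \((S_n-a_n)/b_n\) converges in distribution to \(N(0,1)\).*

The choices \(w=1\) and \(w(t)=1+t\) give the two moment conditions of Theorem 1.1. On \(\mathbb Z^2\), the points \((r,0)\), \((0,r)\), \((r,r)\) show that \(\delta(2r)\ge r\), so the full logarithm is needed even for uniformly elliptic nearest-neighbour chains.

Intermediate powers occur as well. For \(0<\alpha<1\), attach a cycle of length \(4\lceil k^\alpha\rceil\) to the \(k\)th vertex of a half-line. Then \(\delta(r)\) is of order \(r^\alpha\), and the sharp condition is \(\pi(h^2(\log^+|h|)^\alpha)<\infty\). On transitive graphs there is no such intermediate behaviour.

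**Corollary 1.5** *If \(\Gamma\) is vertex-transitive and not hyperbolic, then the conclusion of Theorem 1.4 (ii) holds for every \(w\) as in that theorem with \(w(t)=o(t)\).*

The closest earlier results are of three kinds. Adamczak and Bednorz [1] find optimal Orlicz conditions for the CLT in terms of the integrability of regeneration times, with no restriction on the transitions. Brown, Rosenthal and Zhou [7] characterize the CLT for a given chain and function through the Poisson equation. Stadje and Wübker [19] and Wübker [20] relate the spectral gap of non-reversible chains to isoperimetric constants, with applications in [20] to finite-range walks on \(\mathbb Z\). Hyperbolicity is familiar in the potential theory of transient chains through the work of Ancona [2], but we know of no earlier connection between it and the present question.

Section 2 contains two geometric lemmas. In Section 3 we use the first of them to show that a chain and its time reversal both approach the root at linear speed, up to an error governed by \(\delta\). This gives Theorem 1.4 (i). The chain for part (ii) is built in Section 4. The function is built in Section 5, where the proofs are completed.

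The letters \(C\) and \(c\) denote positive finite constants which may change from line to line. They may depend on the graph, the chain and \(w\).

## 2 The graph

The first lemma is a form of the stability of quasi-geodesics (see [6, Chapter III.H]). We prove it because we need it within a single ball, with linear dependence on \(\delta(r)\).

**Lemma 2.1** *Given \(R\ge1\) and \(v>0\), there is an \(M=M(R,v)\) with the following property. Let \(D\ge0\), and let \(x_0,\ldots,x_m=o\) be points of \(B_r\) such that*
\[
v(j-i)-D\le d(x_i,x_j)\le R(j-i)\qquad\text{for all }i\le j.
\]
*Then, for every \(n\le m\),*
\[
|x_n|\le|x_0|-vn/2+M\big(D+\delta(r)+1\big).
\]

**Proof:** Fix an integer \(t\ge1\) with \(R2^{-t}\le v/2\), and put \(D'=D+R+2t\delta(r)\). By (1) and induction on \(t\), any \(y_0,\ldots,y_{2^t}\in B_r\) satisfy
\[
(y_0|y_{2^t})\ge\min_s\,(y_{s-1}|y_s)-t\delta(r).
\]
Suppose that \(i\le j\) and \(|x_j|=\min_{i\le k\le j}|x_k|\). Divide \([i,j]\) into \(2^t\) intervals with integer endpoints, possibly degenerate, each of length at most \(2^{-t}(j-i)+1\). Applying the last inequality at the division points gives
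\[
(x_i|x_j)\ge|x_j|-\tfrac R2\big(2^{-t}(j-i)+1\big)-t\delta(r).
\]
Since \(|x_i|+|x_j|-2(x_i|x_j)=d(x_i,x_j)\ge v(j-i)-D\), we obtain
\[
|x_i|-|x_j|\ge v(j-i)/2-D'. \tag{3}
\]

Now let \(k\) minimize \(|x_k|\) over \(0\le k\le n\), and let \(j\) be the first index with \(j\ge n\) and \(|x_j|\le|x_k|\). It exists because \(x_m=o\). Then \(|x_j|\) is the minimum over \([0,j]\), and \(|x_k|-|x_j|\le R\). Taking \(i=k\) in (3) gives \(j-n\le2(R+D')/v\). Taking \(i=0\) gives \(|x_j|\le|x_0|-vn/2+D'\). The lemma follows from \(|x_n|\le|x_j|+R(j-n)\). \(\square\)

Next we identify what will take the place of Häggström's loops. For an integer \(\ell\ge1\) and a vertex \(z\) with \(|z|\ge4\ell\), a *petal* with *size* \(\ell\) and *tip* \(z\) consists of

- a geodesic \(\gamma\) of length \(2\ell\) with midpoint \(z\), and
- two paths, called the *sides*, from \(o\) to the two endpoints of \(\gamma\), each of length at most \(|z|+50\ell\) and containing no vertex at distance less than \(\ell\) from \(z\).

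The sides may be taken self-avoiding. Let \(\ell^*(r)\) be the largest size of a petal with tip in \(B_r\), or \(0\) if there is none. The next lemma uses a standard farthest-point argument; compare [3] and [6].

**Lemma 2.2** *For every \(r\), we have \(\delta(r)\le52\,\ell^*(2r)+66\).*

**Proof:** Put \(D_0=4\ell^*(2r)+4\) and \(D_1=D_0+1\). The *excess* of a path from \(o\) to \(x\) is its length minus \(|x|\). An initial part of a path has no greater excess than the whole path.

*Step 1.* Let \(x,y\in B_r\), and let \(\lambda_x,\lambda_y\) be paths from \(o\) to \(x,y\) with excess at most \(J\). We claim that every vertex of any geodesic \([x,y]\) is within \(\max\{J,D_0\}\) of \(\lambda_x\cup\lambda_y\).

Let \(z\in[x,y]\) be farthest from \(\lambda_x\cup\lambda_y\), at distance \(D\), and suppose that \(D>\max\{J,D_0\}\). Put \(\ell=\lfloor D/4\rfloor\), so that \(\ell>\ell^*(2r)\) and \(D\le7\ell\). Each of \(x,y,o\) is at distance at least \(D\) from \(z\), and \(4\ell\le|z|\le2r\). Let \(\gamma\) be the part of \([x,y]\) within distance \(\ell\) of \(z\). We construct a side leading to the endpoint nearer \(x\); the other is symmetric.

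If \(d(x,z)\le2D\), follow \(\lambda_x\) and then \([x,y]\). The length is at most \(|x|+J+2D\le|z|+5D\).

Otherwise, let \(a\) be the vertex between \(x\) and \(z\) with \(d(a,z)=2D\), and choose \(a'\in\lambda_x\cup\lambda_y\) with \(d(a,a')\le D\). Follow \(\lambda_x\) or \(\lambda_y\) to \(a'\), then a geodesic to \(a\), and then \([x,y]\). The first two pieces stay at distance at least \(D\) from \(z\). The total length is at most \(|a'|+J+3D\le|z|+7D\).

As \(7D\le49\ell\), we have found a petal of size \(\ell>\ell^*(2r)\) with tip in \(B_{2r}\). This contradiction proves the claim.

*Step 2.* For each \(x\), fix a geodesic \(\gamma_x\) from \(o\) to \(x\), parametrized by distance from \(o\). We claim that for \(x,y\in B_r\) and integer \(t\),
\[
d(\gamma_x(t),\gamma_y(t))\le12D_1\qquad\text{if }0\le t\le(x|y)-D_1. \tag{4}
\]
By Step 1 with \(J=0\), the last vertex \(p\) of \([x,y]\) within \(D_0\) of \(\gamma_x\) is within \(D_1\) of points \(\gamma_x(s)\) and \(\gamma_y(s')\). Every vertex of \([x,y]\) is at distance at least \((x|y)\) from \(o\), so \(s\ge|p|-D_1\ge t\).

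Follow \(\gamma_y\) to \(\gamma_y(s')\), and then a geodesic to \(\gamma_x(s)\). This path has excess at most \(4D_1\). Step 1, applied to the pair \(o,\gamma_x(s)\), shows that \(\gamma_x(t)\) is within \(4D_1\) of it. Hence \(\gamma_x(t)\) is within \(6D_1\) of some \(\gamma_y(t')\). Necessarily \(|t-t'|\le6D_1\), and (4) follows.

*Step 3.* Given \(x,y,z\in B_r\), put \(t=\lfloor\min\{(x|z),(z|y)\}\rfloor-D_1\). If \(t\ge0\), two applications of (4) give \(d(x,y)\le|x|+|y|-2t+24D_1\), that is, \((x|y)\ge t-12D_1\). For \(t<0\) this is trivial. Thus \(\delta(r)\le13D_1+1\). \(\square\)

## 3 The killed chain

In this section \(P\) is an aperiodic local chain with stationary distribution \(\pi\). By (L2),
\[
\pi(y)\ge\varepsilon\pi(x)\qquad\text{for neighbours }x,y. \tag{5}
\]
Let \(\tau=\min\{n\ge0:X_n=o\}\) and \(\tau^+=\min\{n\ge1:X_n=o\}\). We use two classical facts about irreducible, aperiodic, positive recurrent chains on countable sets.

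(F1) The chain is geometrically ergodic if and only if \(\mathbf E_oe^{\kappa\tau^+}<\infty\) for some \(\kappa>0\) [16, Chapter 15]. Since \(\mathbf P_\pi(\tau=n)=\pi(o)\mathbf P_o(\tau^+>n)\), it is equivalent to require that \(\tau\) have an exponential moment under \(\mathbf P_\pi\).

(F2) If \(\mathbf E_o\big(\sum_{i=1}^{\tau^+}(1+|h(X_i)|)\big)^2<\infty\), then \(h\) satisfies the CLT [8, Section I.16].

Let \(Q\) be the kernel killed at \(o\), so that \(Q^ng(x)=\mathbf E_x[g(X_n);\tau>n]\). We use this formula also for \(n=0\). Write \(\partial A\) for the set of vertices in \(A\) with a neighbour outside \(A\). The following Cheeger-type lemma is standard in substance; compare [15] and [20].

**Lemma 3.1** *The following are equivalent, and they imply geometric ergodicity.*

*(A) The chain has an \(L^2\) spectral gap.*

*(B) For some \(c>0\), we have \(\pi(\partial A)\ge c\pi(A)\) for all finite \(A\) not containing \(o\).*

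*(C) The operator norms \(\|Q^n\|\) decay exponentially.*

**Proof:** Put \(\Phi(A)=\mathbf P_\pi(X_0\in A,X_1\notin A)\). A step out of \(A\) starts within distance \(R\) of \(\partial A\), so (5) and the degree bound give \(\Phi(A)\le C\pi(\partial A)\). Conversely, (L2) and stationarity give \(\varepsilon\pi(\partial A)\le R\Phi(A)\). We may therefore replace \(\pi(\partial A)\) by \(\Phi(A)\) in (B).

Assume (A). For a fixed large \(n\) and all \(A\not\ni o\),
\[
\mathbf P_\pi(X_0\in A,X_n\in A)\le\pi(A)^2+C\rho^n\pi(A)\le(1-\pi(o)/2)\,\pi(A).
\]
Hence \(n\Phi(A)\ge\pi(o)\pi(A)/2\), which is (B).

Assume (B), and let \(g\ge0\) have finite support with \(g(o)=0\). By Cauchy–Schwarz,
\[
c\|g\|^2\le\int_0^\infty\Phi(\{g^2>t\})\,dt
\le\mathbf E_\pi|g(X_0)^2-g(X_1)^2|
\le2\|g\|\big(2\|g\|^2-2\langle g,Qg\rangle\big)^{1/2}.
\]
Thus \(\langle g,Qg\rangle\le(1-c^2/8)\|g\|^2\). Since \(Q\) has nonnegative entries, its numerical radius is at most \(1-c^2/8\), and so is its spectral radius. This gives (C).

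Assume (C). Then \(\mathbf P_\pi(\tau>n)=\langle1,Q^n1\rangle\) decays exponentially, and the chain is geometrically ergodic by (F1). For \(\pi(g)=0\), write
\[
P^ng(x)=Q^ng(x)+\sum_{k=0}^n\mathbf P_x(\tau=k)\,P^{n-k}g(o).
\]
The function \(x\mapsto\mathbf P_x(\tau=k)\) has norm at most \(\mathbf P_\pi(\tau=k)^{1/2}\). The density of \(P^m(o,\cdot)\) with respect to \(\pi\) is at most \(1/\pi(o)\), so
\[
|P^mg(o)|^2\le2\pi(o)^{-1}d_{TV}(P^m(o,\cdot),\pi)\,\|g\|^2.
\]
Both bounds decay exponentially, and (A) follows. \(\square\)

The main estimate comes next. In it, \(\mathbf 1_{B_r}\) acts by multiplication.

**Proposition 3.2** *If the local chain is geometrically ergodic, then for all \(r,n\ge0\),*
\[
\max\big\{\|\mathbf 1_{B_r}Q^n\|,\ \|Q^n\mathbf 1_{B_r}\|\big\}\le Ce^{\delta(Cr)-cn}.
\]

**Proof:** Take \(\kappa\) from (F1), and put \(V(x)=\mathbf E_xe^{\kappa\tau}\) and \(f=\log V\). Irreducibility makes \(V\) finite. We have \(f\ge0\), \(f(o)=0\), and
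\[
PV(x)=e^{-\kappa}V(x)\qquad\text{for }x\ne o. \tag{6}
\]
If \(|x|>R^2\), the chain cannot reach \(o\) from \(x\) in \(R\) steps. For such \(x\), (6) and (L2) give \(V(x)\ge\varepsilon V(y)\) for every neighbour \(y\). Only finitely many edges remain, so \(f\) is \(L\)-Lipschitz for some \(L\ge1\).

By (5), the time reversal \(P^*(x,y)=\pi(y)P(y,x)/\pi(x)\) is local with constants \(R\) and \(\varepsilon^2\). Its return time to \(o\) has the same law as that of \(P\), as one sees by reversing excursions. The preceding paragraph therefore applies to \(P^*\) with the same \(\kappa\), and we choose \(L\) large enough for both chains. The killed kernel \(Q^*\) of \(P^*\) is the adjoint of \(Q\).

Put \(v=\kappa/L\), take \(M\) from Lemma 2.1, and define
\[
W(x)=e^{|x|/M}.
\]
We show that this one function satisfies a drift inequality for both chains.

Start from \(x\). On the event \(\{\tau>n\}\), set
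\[
Z=\max_{0\le i\le j\le n}\big(f(X_j)-f(X_i)+\kappa(j-i)\big)\ge0.
\]
Since \(Q^kV\le e^{-\kappa k}V\) by (6), the Markov property yields
\[
\mathbf E_x[e^Z;\tau>n]\le\sum_{0\le i\le j\le n}\mathbf E_x\Big[e^{\kappa(j-i)}\frac{V(X_j)}{V(X_i)};\tau>j\Big]\le(n+1)^2. \tag{7}
\]

Also by (6), every \(y\ne o\) has a vertex \(y'\) within distance \(R\) with \(f(y')\le f(y)-\kappa\). Continue \(X_0,\ldots,X_n\) by such steps until \(o\) is reached, and call the resulting sequence \(x_0,\ldots,x_m\). Here \(m-n\le f(X_n)/\kappa\le L(|x|+Rn)/\kappa\). All its points are within \(Rm\) of \(o\), and hence lie in \(B_{C(|x|+n)}\). For all \(i\le j\le m\),
\[
L\,d(x_i,x_j)\ge f(x_i)-f(x_j)\ge\kappa(j-i)-Z.
\]
Lemma 2.1 applies with \(D=Z\) and gives
\[
|X_n|\le|x|-vn/2+M\big(Z+\delta(C(|x|+n))+1\big).
\]
Divide by \(M\), exponentiate, and use (7). The same argument works for \(P^*\). We conclude that on \(B_{r+Rn}\),
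\[
Q^nW\le aW\quad\text{and}\quad Q^{*n}W\le aW,\qquad\text{where }a=(n+1)^2e^{1+\delta(C(r+n))-vn/(2M)}.
\]

We now apply Schur's test. By Cauchy–Schwarz,
\[
\begin{aligned}
\|\mathbf 1_{B_r}Q^ng\|^2
&\le\sum_{x\in B_r}\pi(x)\,Q^nW(x)\sum_yQ^n(x,y)\frac{g(y)^2}{W(y)}\\
&\le a\sum_{y\in B_{r+Rn}}\pi(y)g(y)^2\,\frac{Q^{*n}W(y)}{W(y)}\le a^2\|g\|^2.
\end{aligned}
\]
For \(n\le2Lr/\kappa\), this is the required bound on \(\|\mathbf 1_{B_r}Q^n\|\). For larger \(n\) and \(x\in B_r\), we have instead
\[
|Q^ng(x)|^2\le\mathbf P_x(\tau>n)\,P^n(g^2)(x)\le e^{Lr-\kappa n}P^n(g^2)(x),
\]
so that \(\|\mathbf 1_{B_r}Q^n\|\le e^{-\kappa n/4}\). Finally, \(\|Q^n\mathbf 1_{B_r}\|=\|\mathbf 1_{B_r}Q^{*n}\|\) is bounded by exchanging the two chains. \(\square\)

**Proof of Theorem 1.4 (i):** We first check that (2) implies
\[
\sum_x\pi(x)h(x)^2w(|x|)<\infty. \tag{8}
\]
Since \(|X_0|\le R\tau\), fact (F1) gives an \(\eta>0\) with \(\sum_x\pi(x)e^{3\eta|x|}<\infty\). Where \(|h(x)|>e^{\eta|x|}\), the doubling property gives \(w(|x|)\le Cw(\log^+|h(x)|)\). Elsewhere \(h(x)^2w(|x|)\le Ce^{3\eta|x|}\), because \(w\) grows at most polynomially. This proves (8).

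For \(j\ge0\), let \(\mathcal X_j=\{x:2^j\le w(|x|)<2^{j+1}\}\). By assumption, \(\delta(Cr)=O(w(r))\). The balls \(B_r\) with \(w(r)<2^{j+1}\) increase to a set containing \(\mathcal X_j\), so Proposition 3.2 gives
\[
\max\big\{\|\mathbf 1_{\mathcal X_j}Q^n\|,\ \|Q^n\mathbf 1_{\mathcal X_j}\|\big\}\le\min\{1,Ce^{C2^j-cn}\}.
\]
The sum of the right-hand side over \(n\) is at most \(C2^j\). Put \(g=|h|\) and \(g_j=g\mathbf 1_{\mathcal X_j}\). Since \(2^{\min\{i,j\}}=2^{-|i-j|/2}2^{i/2}2^{j/2}\), we get
\[
\sum_{n\ge0}\langle g,Q^ng\rangle\le C\sum_{i,j}2^{\min\{i,j\}}\|g_i\|\|g_j\|\le C\sum_j2^j\|g_j\|^2,
\]
which is finite by (8). An excursion from \(o\) visits \(x\) on average \(\pi(x)/\pi(o)\) times. Expanding the square therefore gives
\[
\mathbf E_o\Big(\sum_{0<i<\tau^+}g(X_i)\Big)^2\le\frac2{\pi(o)}\sum_{n\ge0}\langle g,Q^ng\rangle<\infty.
\]
As \(\mathbf E_o(\tau^+)^2<\infty\), fact (F2) applies. \(\square\)

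## 4 The Markov chain

In this section and the next, suppose that \(\sup_r\delta(r)/w(r)=\infty\). By Lemma 2.2 and the doubling property, there are petals with sizes \(\ell_k\), tips \(z_k\) and geodesics \(\gamma_k\) such that
\[
\ell_k/w(|z_k|)\to\infty. \tag{9}
\]
We want a chain which moves briskly along each \(\gamma_k\), although \(\pi\) is nearly constant on its middle part. To get one, we raise a hill around each tip, cut a level channel through the hill, and drive a current along the channel.

Put
\[
K=110,\qquad r_k=|z_k|+50\ell_k,\qquad u_k=|z_k|+52\ell_k.
\]
Passing to a subsequence, we may assume that \(\ell_1\ge8\) and
\[
\ell_{k+1}\ge K\cdot\#B_{r_k}. \tag{10}
\]
Then \(r_k\) and \(u_k\) are strictly increasing. Since \(|z_k|\ge4\ell_k\), the ball \(B(z_k,3\ell_k)\) lies in \(B_{r_k}\) and, for \(k>1\), outside \(B_{r_{k-1}}\). In particular these balls are disjoint.

Let \(y_k\) be an endpoint of \(\gamma_k\). Form a directed simple cycle \(\Lambda_k\) by traversing \(\gamma_k\) from \(y_k\) and returning along a self-avoiding path in the union of the sides.

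The \(k\)th *hill* is the set \(\{x:d(x,z_k)<\ell_k\}\). A step along an edge costs \(K\) if it ends in a hill, and \(1\) otherwise. The *sources* are \(o\), with value \(0\), and the vertices of each \(\gamma_k\), with value \(u_k\). Define \(U(x)\) as the minimum, over sources \(s\) and paths from \(s\) to \(x\), of the value of \(s\) plus the cost of the path. Paths of length zero are allowed.

**Lemma 4.1** *The integer-valued function \(U\) has the following properties.*

*(a) \(U\) is \(K\)-Lipschitz, and \(U(x)\ge|x|\).*

*(b) \(U\le u_k\) on \(\Lambda_k\).*

*(c) If \(x\ne o\) has no neighbour with smaller \(U\), then for some \(k\), \(x\) is an interior vertex of \(\gamma_k\) and \(U(x)=u_k\).*

*(d) If \(d(x,z_k)\le\ell_k/2\), then \(U(x)\ge u_k+d(x,\gamma_k)\).*

**Proof:** Part (a) holds because steps cost between \(1\) and \(K\), and every source \(s\) has value at least \(|s|\).

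A side of the \(k\)th petal is self-avoiding and has length at most \(r_k\). It misses the \(k\)th hill and all later ones, and the earlier hills lie in \(B_{r_{k-1}}\). By (10), its cost is at most \(r_k+\ell_k\). Thus \(U<u_k\) on the sides. As \(U\le u_k\) on \(\gamma_k\), we get (b).

In (c), a minimizing path for \(x\) must have length zero, so \(x\in\gamma_k\) and \(U(x)=u_k\) for some \(k\). The endpoints of \(\gamma_k\) are excluded because they lie on the sides.

For (d), sources on \(\gamma_k\) clearly contribute at least \(u_k+d(x,\gamma_k)\). Any other source is outside the \(k\)th hill, so a path from it to \(x\) makes at least \(\ell_k/2\) steps of cost \(K\). Its contribution is at least
\[
|x|+(K-1)\ell_k/2\ge|z_k|+54\ell_k\ge u_k+d(x,\gamma_k).\qquad\square
\]

Fix \(q\in(0,1/2)\) so small that
\[
\Delta q^4\le\tfrac12\qquad\text{and}\qquad e^{-1}+(\Delta+3)\,q\,e^{2K+1}\le\tfrac12. \tag{11}
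\]
We add circulations to a symmetric flow, a familiar way of making a chain non-reversible while keeping its stationary distribution explicit. Set
\[
F(x,y)=q^{2U(x)+2U(y)}\,\mathbf 1\{d(x,y)\le1\}+\sum_kq^{4u_k-1}\,\mathbf 1\{(x,y)\text{ is a directed edge of }\Lambda_k\},
\]
and define
\[
F(x)=\sum_yF(x,y),\qquad P(x,y)=F(x,y)/F(x). \tag{12}
\]

**Proposition 4.2** *The chain (12) is local with \(R=1\) and is geometrically ergodic. Its stationary distribution satisfies*
\[
cq^{4U(x)}\le\pi(x)\le Cq^{4U(x)}. \tag{13}
\]

**Proof:** Divide the terms making up \(F(x)\) by \(q^{4U(x)}\). The symmetric terms become \(q^{2(U(y)-U(x))}\), which lies between \(q^{2K}\) and \(q^{-2K}\). The cycle terms become \(q^{4(u_k-U(x))-1}\), one for each \(k\) with \(x\in\Lambda_k\). The \(u_k\) are distinct integers, so by Lemma 4.1 (b), at most one cycle term equals \(q^{-1}\), and the others have sum at most \(q^3/(1-q^4)<1\).

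It follows that \(q^{4U(x)}\le F(x)\le Cq^{4U(x)}\), and that \(P(x,y)\ge c\) whenever \(d(x,y)\le1\). So the chain is local and aperiodic. The flow into each vertex equals the flow out of it, so \(F(x)\) is an invariant measure. It is finite because \(\sum_xq^{4|x|}\le\sum_j(\Delta q^4)^j\le2\). This proves (13).

For geometric ergodicity, define
\[
\varphi(x)=\max_k\big(2\ell_k-d(x,y_k)\big)^+,\qquad f=2U+\varphi.
\]
The terms in the maximum are supported in the disjoint balls \(B(z_k,3\ell_k)\). Hence \(\varphi\) is \(1\)-Lipschitz and decreases by \(1\) at each forward step along \(\gamma_k\). The function \(f\) is nonnegative and \((2K+1)\)-Lipschitz. Call a step *good* if it decreases \(f\) by at least \(1\), and let \(x\ne o\).

Suppose that \(x\) has a neighbour with smaller \(U\). Every step to such a neighbour is good and has normalized weight at least \(q^{-2}\). The other steps have total weight at most \(\Delta+2+q^{-1}\).

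Suppose that \(x\) has no such neighbour. By Lemma 4.1 (b) and (c), the forward step along \(\gamma_k\) does not increase \(U\), so it is good, and it has weight at least \(q^{-1}\). The other steps have total weight at most \(\Delta+2\).

In both cases, the step fails to be good with probability at most \((\Delta+3)q\). By (11), \(Pe^f(x)\le\frac12e^{f(x)}\) for \(x\ne o\). Iteration gives
\[
\mathbf E_x[e^{f(X_n)};\tau>n]\le2^{-n}e^{f(x)}. \tag{14}
\]
Since \(o\) has finitely many neighbours, its return time has an exponential moment, and (F1) applies. \(\square\)

**Lemma 4.3** *There are a constant \(C_0\ge1\) and sets \(A_k\subseteq B(z_k,\ell_k/2)\) such that*
\[
\pi(\partial A_k)\le C_0\,\pi(A_k)/\ell_k\qquad\text{and}\qquad\pi(A_k)\ge e^{-C_0|z_k|}.
\]
*These sets are disjoint and do not contain \(o\), and \(\pi(A_k)\to0\).*

**Proof:** By (13) and Lemma 4.1 (d),
\[
\pi(B(z_k,\ell_k/2))\le Cq^{4u_k}(2\ell_k+1)\sum_{j\ge0}(\Delta q^4)^j\le C\ell_kq^{4u_k}.
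\]
There are at least \(\ell_k/8\) integers in \([\ell_k/4,\ell_k/2]\). For one of them, say \(s\), the sphere of radius \(s\) about \(z_k\) must have mass at most \(Cq^{4u_k}\). Let \(A_k=B(z_k,s)\), so that \(\partial A_k\) lies in this sphere. The set \(A_k\) contains \(2s+1\) vertices of \(\gamma_k\), and thus \(\pi(A_k)\ge c\ell_kq^{4u_k}\). Together with \(u_k\le14|z_k|\), this gives both inequalities. The remaining assertions hold because the balls \(B(z_k,3\ell_k)\) are disjoint and miss \(o\). \(\square\)

## 5 The function \(h\)

We now run the chain (12) in stationarity. The next lemma finds times by which the chain is fairly likely to have missed \(A_k\), and also fairly likely to have spent a long time there.

**Lemma 5.1** *Let \(n_k=\lfloor\ell_k/(4C_0\pi(A_k))\rfloor\), and let \(N_k\) be the number of visits to \(A_k\) at times \(1,\ldots,n_k\). There is a \(\theta>0\) such that, for all large \(k\),*
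\[
\mathbf P(N_k=0)\ge\tfrac12\qquad\text{and}\qquad\mathbf P(N_k\ge\theta\ell_k)\ge\theta.
\]

**Proof:** The chain enters \(A_k\) only through \(\partial A_k\). Therefore
\[
\mathbf P(N_k>0)\le\pi(A_k)+n_k\pi(\partial A_k)\le\pi(A_k)+\tfrac14,
\]
which gives the first inequality.

The diameter of \(A_k\) is at most \(\ell_k\). For \(x\in A_k\), (14) and the Lipschitz property of \(f\) give
\[
\mathbf P_x(X_j\in A_k,\ \tau>j)\le\min\{1,2^{-j}e^{(2K+1)\ell_k}\}.
\]
The sum over \(j\) is at most \(C\ell_k\). Moreover \(P^j(o,A_k)\le\pi(A_k)/\pi(o)\) for all \(j\). Counting the visits before and after \(\tau\) separately, we obtain
\[
\sum_{j<n_k}P^j(x,A_k)\le C\ell_k+n_k\pi(A_k)/\pi(o)\le C\ell_k\qquad(x\in A_k).
\]
Consequently \(\mathbf EN_k^2\le C\ell_k\,\mathbf EN_k\). For large \(k\) we also have \(\mathbf EN_k=n_k\pi(A_k)\ge\ell_k/(8C_0)\). The Paley–Zygmund inequality gives
\[
\mathbf P\big(N_k\ge\tfrac12\mathbf EN_k\big)\ge\frac{(\mathbf EN_k)^2}{4\,\mathbf EN_k^2}\ge c.\qquad\square
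\]

The inductive construction below, in which each new term overwhelms all earlier ones at a suitable time, follows the scheme of Häggström [12]. We shall choose \(k(1)<k(2)<\cdots\), and set
\[
H_m=\big(2^m\,w(|z_{k(m)}|)\,\pi(A_{k(m)})\big)^{-1/2},\qquad
h_m=\sum_{j\le m}H_j\mathbf 1_{A_{k(j)}},\qquad h=\lim_{m\to\infty}h_m.
\]
Start with \(h_0=0\), and suppose that \(h_{m-1}\) has been defined. It has finite support, so its autocovariances decay geometrically. Hence there is a \(\sigma_{m-1}\ge1\) with
\[
\operatorname{Var}\sum_{i=1}^nh_{m-1}(X_i)\le\sigma_{m-1}^2n\qquad\text{for all }n.
\]
Choose \(k=k(m)\) larger than its predecessors, and so large that Lemma 5.1 applies and
\[
\theta\Big(\frac{\ell_k}{2^mw(|z_k|)}\Big)^{1/2}\ge m^2\sigma_{m-1}, \tag{15}
\]
\[
n_{k(j)}\,\pi(A_k)\le2^{-m}\qquad\text{for all }j<m. \tag{16}
\]
This is possible by (9) and because \(\pi(A_k)\to0\).

**Lemma 5.2** *The function \(h\) obeys (2).*

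**Proof:** Lemma 4.3 gives \(\log^+H_m\le C_0|z_{k(m)}|\). By the doubling property,
\[
\pi\big(h^2w(\log^+|h|)\big)\le C\sum_mH_m^2\,w(|z_{k(m)}|)\,\pi(A_{k(m)})=C\sum_m2^{-m}<\infty.\qquad\square
\]

**Lemma 5.3** *Write \(n=n_{k(m)}\), \(\mu_m=n\pi(h_{m-1})\) and \(t_m=m\sigma_{m-1}\sqrt n\). Then*
\[
\liminf_{m\to\infty}\mathbf P\big(|S_n-\mu_m|\le t_m\big)\ge\tfrac12 \tag{17}
\]
*and*
\[
\liminf_{m\to\infty}\mathbf P\big(S_n-\mu_m\ge(m-1)t_m\big)\ge\theta. \tag{18}
\]

**Proof:** Put \(k=k(m)\). By Chebyshev's inequality, \(\sum_{i=1}^nh_{m-1}(X_i)\) is within \(t_m\) of \(\mu_m\), except with probability at most \(m^{-2}\). By (16), the probability of visiting some \(A_{k(j)}\) with \(j>m\) at times \(1,\ldots,n\) is at most \(2^{-m}\). With probability tending to \(1\), therefore,
\[
|S_n-\mu_m-H_mN_k|\le t_m.
\]
Since \(n\pi(A_k)\le\ell_k\), condition (15) gives
\[
H_m\theta\ell_k\ge\theta\Big(\frac{n\ell_k}{2^mw(|z_k|)}\Big)^{1/2}\ge mt_m.
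\]
The two events of Lemma 5.1 now yield (17) and (18). \(\square\)

**Proof of Theorem 1.4 (ii):** Take the chain of Proposition 4.2 and the function \(h\), which obeys (2) by Lemma 5.2. The times \(n=n_{k(m)}\) tend to infinity. By Lemma 5.3, the law of \(S_n\) gives mass bounded away from zero to each of two sets at distance \((m-2)t_m\) from each other. Hence, whatever the centering, \((S_n-a_n)/b_n\) can be tight only if \(t_m/b_n\to0\) along these times.

This excludes \(b_n=\sqrt n\), since \(t_m\ge\sqrt n\). If \(t_m/b_n\to0\), then (17) puts mass at least \(\frac12-o(1)\) of the normalized law in an interval of length tending to zero. That is incompatible with convergence to \(N(0,1)\). \(\square\)

**Proof of Theorem 1.3:** The equivalence of (a) and (b) is Theorem 1.4 with \(w=1\).

If (a) holds, letting \(r\to\infty\) in Proposition 3.2 gives \(\|Q^n\|\le Ce^{-cn}\). Lemma 3.1 then gives (c).

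Suppose that (c) holds and that one of the two chains in (d) is geometrically ergodic. It then satisfies condition (B) of Lemma 3.1. This condition involves only \(\Gamma\) and \(\pi\), so the other chain satisfies it too, and is geometrically ergodic. Thus (c) implies (d).

Finally, suppose that (a) fails, and let \(P\) be the chain (12) constructed with \(w=1\). By Lemma 4.3, its stationary distribution violates (B). The chain \((P+P^*)/2\) is local, aperiodic and reversible, with the same stationary distribution. By Lemma 3.1 it has no \(L^2\) spectral gap, so by Theorem 1.1 (b) it is not geometrically ergodic. Since \(P\) is, (d) fails. \(\square\)

**Proof of Corollary 1.5:** We use Gromov's theorem that a geodesic metric space is hyperbolic if all its asymptotic cones are real trees; see [10] for a proof. Regard \(\Gamma\) as a geodesic space with edges of unit length.

Suppose that \(\delta(r)=O(w(r))\), so that \(\delta(r)=o(r)\). By transitivity, (1) holds with the same function \(\delta\) for every choice of root. In any asymptotic cone of \(\Gamma\), it therefore holds at every base point with error zero. A geodesic space with this property is a real tree, so \(\Gamma\) is hyperbolic, contrary to assumption. Hence \(\sup_r\delta(r)/w(r)=\infty\), and Theorem 1.4 (ii) applies. \(\square\)

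**Remark.** In the implication from (a) to (c), condition (L2) cannot be replaced by mere irreducibility. The ladder \(\{0,1,\ldots\}\times\{+,-\}\) is hyperbolic. Let a chain move from \((j,+)\) to \((j+1,+)\) with probability \(p_j\), and otherwise to \((j,-)\). From \((j,-)\) it moves to \((j-1,-)\), except that from \((0,-)\) it stays put or moves to \((0,+)\) with equal probabilities. Take \(p_j=1\) on the intervals \([4^k,4^k+k]\), and \(p_j=1/2\) elsewhere. The return time to \((0,-)\) has an exponential moment. However, \(\pi\) is constant on \(A=[4^k,4^k+k]\times\{+\}\), so \(\Phi(A)=\pi(A)/(k+1)\). As in the proof of Lemma 3.1, this rules out a spectral gap.

## References

[1] Adamczak, R. and Bednorz, W. (2012) Orlicz integrability of additive functionals of Harris ergodic Markov chains, arXiv:1201.3567.

[2] Ancona, A. (1988) Positive harmonic functions and hyperbolicity, in *Potential Theory: Surveys and Problems*, Lecture Notes in Math. **1344**, Springer, 1–23.

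[3] Bonk, M. (1996) Quasi-geodesic segments and Gromov hyperbolic spaces, *Geom. Dedicata* **62**, 281–298.

[4] Bradley, R.C. (1983) Information regularity and the central limit question, *Rocky Mountain J. Math.* **13**, 77–97.

[5] Bradley, R.C. (2024) On a boundary of the central limit theorem for strictly stationary, reversible Markov chains, arXiv:2411.03528.

[6] Bridson, M.R. and Haefliger, A. (1999) *Metric Spaces of Non-Positive Curvature*, Springer.

[7] Brown, A., Rosenthal, J.S. and Zhou, Q. (2026) Markov chain CLTs: resolving open problems, arXiv:2609.07819.

[8] Chung, K.L. (1967) *Markov Chains with Stationary Transition Probabilities*, 2nd ed., Springer.

[9] Doukhan, P., Massart, P. and Rio, E. (1994) The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

[10] Frigerio, R. and Sisto, A. (2009) Characterizing hyperbolic spaces and real trees, *Geom. Dedicata* **142**, 139–149.

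[11] Gromov, M. (1987) Hyperbolic groups, in *Essays in Group Theory*, Springer, 75–263.

[12] Häggström, O. (2005) On the central limit theorem for geometrically ergodic Markov chains, *Probab. Theory Related Fields* **132**, 74–82.

[13] Jones, G.L. (2004) On the Markov chain central limit theorem, *Probab. Surv.* **1**, 299–320.

[14] Kontoyiannis, I. and Meyn, S.P. (2012) Geometric ergodicity and the spectral gap of non-reversible Markov chains, *Probab. Theory Related Fields* **154**, 327–339.

[15] Lawler, G.F. and Sokal, A.D. (1988) Bounds on the \(L^2\) spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, *Trans. Amer. Math. Soc.* **309**, 557–580.

[16] Meyn, S.P. and Tweedie, R.L. (2009) *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press.

[17] Roberts, G.O. and Rosenthal, J.S. (1997) Geometric ergodicity and hybrid Markov chains, *Electron. Comm. Probab.* **2**, 13–25.

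[18] Roberts, G.O. and Tweedie, R.L. (2001) Geometric \(L^2\) and \(L^1\) convergence are equivalent for reversible Markov chains, *J. Appl. Probab.* **38A**, 37–41.

[19] Stadje, W. and Wübker, A. (2011) Three kinds of geometric convergence for Markov chains and the spectral gap property, *Electron. J. Probab.* **16**, 1001–1019.

[20] Wübker, A. (2012) Spectral theory for weakly reversible Markov chains, *J. Appl. Probab.* **49**, 245–265.
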